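# Convergence Rates of Non-convex Sparse Regularisation at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the accuracy of $\ell^p$ regularisation, $0<p<1$, can be obtained at polynomial cost. We consider the operators of norm at most one that satisfy a Hölder stability estimate with exponent $\theta\in(0,1)$ on the $\ell^p$ ball. For these, global minimisers of the Tikhonov functional converge with rate $\delta^\theta$. Define $\theta_*$ by
$$\frac{\theta_*}{1-\theta_*}=\max\Bigl\{\frac{\theta}{1-\theta}-\frac{2(1-p)}{p},\,0\Bigr\}.$$
If $\theta_*>0$, we show that convex $\ell^1$ regularisation converges with rate $\delta^{\theta_*}$. We then prove that no deterministic method using polynomially many operator evaluations achieves a larger exponent uniformly over the operators with stability constant at most $22$. If satisfiability has no randomised subexponential algorithms, the same holds for all randomised polynomial time algorithms with full access to the matrix. In the same two senses, we determine the best power of the sparsity in the constant of the linear convergence rate.

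**MSC:** 65J20, 47A52, 68Q17.

**Keywords:** Tikhonov regularisation, sparsity, convergence rates, computational complexity.

## 1 Introduction

A sparse solution of an equation $Ax=y$ can be approximated from noisy data by minimising
$$\mathcal T^r_\alpha(x,y)=\|Ax-y\|^2+\alpha\|x\|_r^r ,\qquad 0<r\le1 .$$
For $r=1$ this is a convex problem, and linear convergence is tied to a source condition [14]. For $r=p<1$, Grasmair [13, Thm. 5.1] showed that no source condition needs to be imposed. It suffices that the penalty minimising solution is unique and sparse and that $A$ is injective on its support. Related rates can be found in [5, 24].

These results concern global minimisers, whose computation is NP-hard [7]. This alone does not settle whether the rates are attainable. A reconstruction method need not minimise anything, and the stability that is responsible for a good rate might also make the problem easy.

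In this paper we determine which part of the rate survives at polynomial cost, in the worst case over operators with given stability. If the non-convex rate has an exponent larger than $(2-2p)/(2-p)$, then $\ell^1$ regularisation inherits an explicit, smaller exponent, which no method of polynomial cost improves. At or below this threshold, no uniform Hölder rate survives. The lower bounds are unconditional for deterministic methods based on operator evaluations. For general algorithms they rest on a standard complexity hypothesis.

## 2 Overview of the Results

Let $\ell^2=\ell^2(\Lambda)$ with $\Lambda$ finite or countable, and let $A$ map $\ell^2$ linearly into a real Hilbert space. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|x\|_0$ for the number of non-zero entries of $x$. Throughout, $p,\theta\in(0,1)$ are fixed. Our assumption on $A$ is the following.

**S($K$)** We have $\|A\|\le1$ and
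$$\|h\|\le K\|Ah\|^\theta\|h\|_p^{1-\theta}\qquad\text{for every }h\in\ell^p. \tag{1}$$

An estimate of the form (1) is necessary for any method to converge with rate $\delta^\theta$ uniformly on the unit ball of $\ell^p$. Indeed, if $\|h\|_p=1$, then both $h$ and $-h$ are compatible with the data $y=0$ at every noise level $\delta\ge\|Ah\|$.

Define
$$\gamma=\frac1p-\frac12,\qquad \theta_p=\frac{2-2p}{2-p},\qquad \kappa=\frac\theta{1-\theta},$$
$$\kappa_*=\max\Bigl\{\kappa-\frac{2(1-p)}p,0\Bigr\},\qquad \theta_*=\frac{\kappa_*}{1+\kappa_*}.$$
Then $\kappa_*>0$ if and only if $\theta>\theta_p$. Since $\theta_p/2+(1-\theta_p)/p=1$, Hölder's inequality gives
$$\sum_\lambda|u_\lambda|^{\theta_p}|v_\lambda|^{1-\theta_p}\le\|u\|^{\theta_p}\|v\|_p^{1-\theta_p}. \tag{2}$$

**Theorem 2.1 (Convergence Rates).** *Assume that S($K$) holds and that $\|Ax^\dagger-y\|\le\delta$. In each of the following four cases there is an a priori choice of $\alpha$ such that every $x$ with $\mathcal T^r_\alpha(x,y)\le\inf\mathcal T^r_\alpha(\cdot,y)+\delta^2$ satisfies the stated bound on $\|x-x^\dagger\|$. The constant $C$ depends only on $p$, $\theta$, and $K$.*

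| | $\lVert x^\dagger\rVert_p\le1$ | $\lVert x^\dagger\rVert_0\le s$ |
|---|---|---|
| $r=p$ | $C\delta^\theta$ | $Cs^{\gamma/\kappa}\delta$ |
| $r=1$, provided $\theta>\theta_p$ | $C\delta^{\theta_*}$ | $Cs^{\gamma/\kappa_*}\delta$ |

The first row follows from the usual conditional stability argument (cf. [8]) and is included for comparison.

The second row can be realised at polynomial cost. For rational matrices, minimising $\mathcal T^1_\alpha$ is a convex quadratic programme, which is solvable in polynomial time [16]. For $\|x^\dagger\|_p\le1$, accelerated soft thresholding [2] reaches the accuracy $\delta^2$ with a number of evaluations of $A$ and $A^*$ that is polynomial in $1/\delta$ and $s$.

The main results state that this row is optimal. An *instance* consists of a finite matrix $A$ satisfying S($K$), numbers $\delta\in(0,1)$ and $s\in\mathbb N$, and vectors $x^\dagger$, $y$ with
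$$\|x^\dagger\|_p\le1,\qquad\|x^\dagger\|_0\le s,\qquad\|Ax^\dagger-y\|\le\delta .$$
A method receives $A$, $y$, $\delta$, $s$ and returns a vector $x$. It may depend on $p$, $\theta$, and $K$. We say that it *improves on $\ell^1$ regularisation* if one of the following estimates holds on all instances, with fixed constants:
$$\|x-x^\dagger\|\le C\delta^{\theta'},\qquad\text{where }\theta'>\theta_*, \tag{3}$$
$$\|x-x^\dagger\|\le Cs^b\delta,\qquad\text{where }b\ge0\text{ and }b\kappa_*<\gamma . \tag{4}$$
For $\theta\le\theta_p$, this includes every Hölder rate and every linear rate whose constant is polynomial in $s$.

**Theorem 2.2 (Operator Evaluations).** *Let $K\ge22$. Consider a deterministic method that accesses $A$ only through adaptively chosen evaluations of $A$ and $A^*$. If their number is polynomially bounded in $1/\delta$ and $s$, then the method does not improve on $\ell^1$ regularisation.*

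All other operations are free here. The theorem therefore covers deterministic thresholding, reweighting, and continuation schemes for all the penalties of [13], as long as they use $A$ in this way.

For methods that may read the whole matrix we need a hypothesis. The following one is implied by the randomised exponential time hypothesis.

**H** There exists $c>0$ such that no randomised algorithm with bounded error decides the satisfiability of 3-CNF formulas of length $N$ in time $O(\exp(N^c))$.

**Theorem 2.3 (Polynomial Time).** *Assume that H holds and let $K\ge22$. No randomised algorithm whose running time is polynomial in the input length, $1/\delta$, and $s$ improves on $\ell^1$ regularisation. This is true even if (3) or (4) is required only for rational input and with probability $2/3$.*

The closest earlier lower bounds concern sparse regression.

- Zhang, Wainwright, and Jordan [25] showed, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, that the prediction error of efficient estimators with sparse output must depend on a restricted eigenvalue.
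- Foster, Karloff, and Thaler [12] proved the hardness of finding approximate solutions with relaxed sparsity.
- Lin, Mirrokni, and Woodruff [18] proved, under a small-set expansion hypothesis, that the output sparsity cannot be bounded by the target sparsity times a sublinear power of the restricted condition number.

These results restrict the sparsity of the output and do not determine a convergence exponent. In Theorem 2.3 the output is arbitrary, the operator is stable at all sparsity levels simultaneously, and the exponent is matched for every $p$ and $\theta$.

**Example 2.4 ($\ell^{1/2}$ Regularisation).** For $p=1/2$ we have $\theta_p=2/3$. If $\theta=3/4$, global minimisers have errors of order $\delta^{3/4}$ and $s^{1/2}\delta$. The best orders at polynomial cost, in the sense of Theorems 2.2 and 2.3, are $\delta^{1/2}$ and $s^{3/2}\delta$. If $\theta=2/3$, global minimisers still converge with rate $\delta^{2/3}$, but no Hölder rate remains at polynomial cost. ■

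**Remark 2.5.** The lower bounds concern estimates that are uniform in $A$. The hard operators depend on $\delta$, and a particular operator may allow better rates. All our hard operators are injective and the solutions are sparse, so the assumptions of [13, Thm. 5.1] hold for each of them. ■

## 3 Convergence Rates

Set $t=\kappa_*(1-\theta)$. For $\theta>\theta_p$, direct computation shows that
$$1-t=2\gamma(1-\theta),\qquad t+(1-t)\theta_p=\theta. \tag{5}$$
We first show that stability passes from $\ell^p$ to the larger space $\ell^1$. The proof uses Maurey's sampling argument [21], which was applied to restricted eigenvalues in [17, 20].

**Proposition 3.1 (Transfer of Stability).** *Assume that S($K$) holds and $\theta>\theta_p$. Then*
$$\|h\|\le\sqrt2K\|Ah\|^t\|h\|_1^{1-t}\qquad\text{for every }h\in\ell^1 .$$

*Proof.* By density we may assume that $h\ne0$ has finite support. Then $a:=\|Ah\|>0$. Let $\tau=a^2/\|h\|_1$ and define a random vector $Z$ with independent entries as follows. If $|h_\lambda|\ge\tau$, let $Z_\lambda=h_\lambda$. Otherwise let $Z_\lambda=\tau\operatorname{sgn}h_\lambda$ with probability $|h_\lambda|/\tau$, and $Z_\lambda=0$ else.

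Then $\mathbb EZ=h$, $\operatorname{Var}Z_\lambda\le\tau|h_\lambda|$, and $\mathbb E|Z_\lambda|^p\le\tau^{p-1}|h_\lambda|$. Consequently,
$$\mathbb E\|AZ\|^2\le a^2+\tau\|h\|_1=2a^2,\qquad \mathbb E\|Z\|_p^p\le a^{2p-2}\|h\|_1^{2-p}.$$
The assumption $\theta>\theta_p$ means that $\theta/2+(1-\theta)/p<1$. Thus (1) and Hölder's inequality imply
$$\|h\|\le\mathbb E\|Z\|\le K(2a^2)^{\theta/2}\bigl(a^{2p-2}\|h\|_1^{2-p}\bigr)^{(1-\theta)/p}=2^{\theta/2}Ka^t\|h\|_1^{1-t}.\qquad\square$$

*Proof of Theorem 2.1.* Let $\vartheta=\theta$ if $r=p$, and $\vartheta=t$ if $r=1$. In both cases,
$$\|h\|\le\sqrt2K\|Ah\|^\vartheta\|h\|_r^{1-\vartheta}\qquad\text{for every }h\in\ell^r. \tag{6}$$
Moreover, $\sum_\lambda\min\{|h_\lambda|,|x^\dagger_\lambda|\}^r\le\Gamma\|h\|^\beta$ with the following constants. If $\|x^\dagger\|_0\le s$, take $\beta=r$ and $\Gamma=s^{1-r/2}$. If $\|x^\dagger\|_p\le1$, take $\Gamma=1$, with $\beta=0$ for $r=p$ and, by (2), $\beta=\theta_p$ for $r=1$.

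Define $e>0$ and choose $\alpha$ by
$$e=\delta^\vartheta(\Gamma e^\beta)^{(1-\vartheta)/r},\qquad\delta^2\le\alpha\Gamma e^\beta\le2\delta^2 .$$
By (5), the four values of $e$ are $\delta^\theta$, $s^{\gamma/\kappa}\delta$, $\delta^{\theta_*}$, and $s^{\gamma/\kappa_*}\delta$, as in the table.

Let $h=x-x^\dagger$. We may assume that $u:=\|h\|/e\ge1$. The subadditivity of $|\cdot|^r$ gives
$$|x_\lambda^\dagger|^r-|x_\lambda|^r+|h_\lambda|^r\le2\min\{|h_\lambda|,|x^\dagger_\lambda|\}^r.$$
Comparing the values of $\mathcal T_\alpha^r$ at $x$ and $x^\dagger$, we obtain
$$\|Ax-y\|^2+\alpha\|h\|_r^r\le2\delta^2+2\alpha\Gamma\|h\|^\beta\le6\delta^2u^\beta .$$
Hence $\|Ah\|\le4\delta u^{\beta/2}$ and $\|h\|_r^r\le6\Gamma e^\beta u^\beta$. Since $\beta\le r\le1$, estimate (6) yields $u\le Cu^{1-\vartheta/2}$. Thus $u$ is bounded. □

**Remark 3.2.** Theorem 2.1 extends to weighted penalties $\sum_\lambda w_\lambda|x_\lambda|^p$ with $\inf_\lambda w_\lambda>0$. Unlike (1), the weighted stability estimate can hold for compact operators of infinite rank. With $v_\lambda=w_\lambda^{1/(2-p)}$, replace $\|x\|_1$ by $\sum_\lambda v_\lambda|x_\lambda|$ and $\|x\|_0$ by $\sum_{x_\lambda\ne0}v_\lambda^2$, as in [22]. In Proposition 3.1 the entry $h_\lambda$ is then rounded at the level $\tau v_\lambda$, and all estimates keep their form. ■

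## 4 Construction of Stable Operators

Both lower bounds are obtained from linear systems of the following type.

**Definition 4.1.** A *test system* of order $k\in\mathbb N$ with bound $L\in\mathbb N$ is an equation $Bg^\dagger=f$ with these properties:

- **T1** The finite matrix $B$ has entries in $\{0,\pm1\}$, with at most $L$ non-zero entries in each row and each column.
- **T2** The vector $g^\dagger$ has integer entries and $\|g^\dagger\|_1\le L$.
- **T3** We have $\|g\|_1\le L\|Bg\|_1$ whenever $\|g\|_0\le2^{3k}$.

The bound $L$ will always be a fixed polynomial in $k$. Fix rational numbers $\zeta$, $\zeta'$ with $\kappa_*<2\gamma\zeta<\zeta'$, and let
$$\mu=2^{-k},\qquad\omega=4^{\lceil\zeta k\rceil},\qquad\tau=2^{-\lceil\zeta'k\rceil}.$$
Denote by $J$ the isometry that replaces each entry $g_i$ of a vector by a block of $\omega$ entries equal to $g_i/\sqrt\omega$. Define
$$\begin{gathered}Ah=\tfrac12\bigl(L^{-1}BJ^*h,\ \mu J^*h,\ h-JJ^*h\bigr),\qquad y=\bigl(\tfrac{\tau}{2L}f,0,0\bigr),\\ x^\dagger=\tau Jg^\dagger,\qquad\delta=L\mu\tau,\qquad s=L\omega .\end{gathered}\tag{7}$$
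Note that $A$, $y$, $\delta$, and $s$ are rational and can be computed without knowing $g^\dagger$.

**Proposition 4.2 (Stability).** *For all sufficiently large $k$ and every test system of order $k$ with bound $L$, the data (7) form an instance with $K=11$. In addition,*
$$\tfrac\mu2\|h\|\le\|Ah\|\le\tfrac1{\sqrt2}\|h\|\quad\text{for all }h,\qquad\|Ax^\dagger-y\|\le\delta/2. \tag{8}$$

*Proof.* Condition T1 gives $\|B\|\le L$. This and T2 imply (8) and $\|x^\dagger\|_0\le s$. Moreover, $\|x^\dagger\|_p\le\tau\omega^\gamma L^{1/p}$ and $\delta$ both tend to zero. It remains to prove (1).

Let $\tilde Bg=(L^{-1}Bg,\mu g)$. We first claim that
$$\|g\|\le2L^3\|\tilde Bg\|^{\theta_p}\|g\|_p^{1-\theta_p}\qquad\text{for every }g. \tag{9}$$
Assume that $\|g\|_p=1$. If $\|g\|\le\mu^{2(1/p-1)}$, then $\|g\|^{1-\theta_p}\le\mu^{\theta_p}$. Hence $\|g\|\le(\mu\|g\|)^{\theta_p}$, and (9) follows.

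Otherwise, let $g'$ be obtained from $g$ by deleting its $2^{3k}$ entries of largest modulus. The remaining entries are at most $\mu^{3/p}$ in modulus, so
$$\|g'\|_1\le\mu^{3(1/p-1)}\le\mu^{1/p-1}\|g\| .$$
Applying T3 to $g-g'$, we obtain for large $k$ that
$$\|g\|\le\|g\|_1\le L\|Bg\|_1+(L^2+1)\|g'\|_1\le L\|Bg\|_1+\tfrac12\|g\| .$$
By T1 we have $\|Bg\|_p^p\le L$. Thus (2) gives $\|Bg\|_1\le L^2\|\tilde Bg\|^{\theta_p}$, which proves (9).

Next we deduce that
$$\|g\|\le4L^3\mu^{-t}\|\tilde Bg\|^\theta\|g\|_p^{1-\theta}. \tag{10}$$
For $\theta>\theta_p$, take the geometric mean of $\|g\|\le\mu^{-1}\|\tilde Bg\|$ and (9) with weights $t$ and $1-t$, and use (5). For $\theta\le\theta_p$ we have $t=0$, and (10) follows from (9) and $\|\tilde Bg\|\le2\|g\|_p$.

Now let $\|h\|_p=1$ and $a=\|Ah\|\le1$. Write $h=Jg+h'$ with $g=J^*h$. Then $\|\tilde Bg\|\le2a$ and $\|h'\|\le2a$. Call the block $i$ *flat* if the restriction of $h'$ to it has norm at most $|g_i|/4$. Split $g=g^1+g^2$, where $g^1$ contains the entries of the flat blocks. Then
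$$\|g^2\|\le4\|h'\|\le8a,\qquad\|\tilde Bg^1\|\le2a+8\sqrt2a\le14a .$$
On a flat block, at least half of the entries of $h$ have modulus at least $|g_i|/(2\sqrt\omega)$, by Chebyshev's inequality. Therefore $\|g^1\|_p\le2^{1+1/p}\omega^{-\gamma}$. With (10) we obtain
$$\|h\|\le\|g^1\|+10a\le\bigl(C_pL^3\mu^{-t}\omega^{-\gamma(1-\theta)}+10\bigr)a^\theta .$$
Since $\mu^{-t}\omega^{-\gamma(1-\theta)}\le2^{-k(1-\theta)(2\gamma\zeta-\kappa_*)}$, the bracket is at most $11$ for large $k$. □

**Lemma 4.3 (Decoding).** *Given one of the estimates (3) and (4), the numbers $\zeta$ and $\zeta'$ can be chosen such that, for the instances (7) with $k$ large, this estimate implies $\|x-x^\dagger\|<\tau/2$. In this case, rounding $\tau^{-1}J^*x$ to the nearest integer vector gives $g^\dagger$.*

*Proof.* Up to constant factors, the right hand sides of (3) and (4), divided by $\tau$, are
$$L^{\theta'}2^{-k(\theta'(1+\zeta')-\zeta')}\qquad\text{and}\qquad L^{1+b}2^{-k(1-2\zeta b)} .$$
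In the first case $\theta'(1+\kappa_*)>\kappa_*$, and in the second case $b\kappa_*/\gamma<1$. Thus the respective expression tends to zero if $2\gamma\zeta$ and $\zeta'$ are close enough to $\kappa_*$. Finally, $\|\tau^{-1}J^*x-g^\dagger\|\le\tau^{-1}\|x-x^\dagger\|$. □

We combine this construction with a resisting oracle argument in the manner of [19].

*Proof of Theorem 2.2.* Assume that a method improves on $\ell^1$ regularisation, and choose $\zeta$, $\zeta'$ by Lemma 4.3. Consider the binary tree of depth $D=ck$, where the integer $c\ge2$ is fixed below. For $g$ defined on the non-root vertices let
$$(B_0g)(v)=\sum_{v'\text{ child of }v}g(v')-g(v),$$
where the last term is omitted at the root. For a leaf $u$, let $B_u$ be $B_0$ with the row $u$ replaced by zero. Let $g_u^\dagger$ be the indicator function of the path to $u$. Then $f=B_ug_u^\dagger$ is the unit vector at the root, for every $u$.

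The edge above a vertex $v$ splits the tree into two parts, and the sums of $B_0g$ over these parts are $\pm g(v)$. Hence $|g(v)|$ is at most the sum of $|B_ug|$ over the part not containing $u$. Every vertex is separated from $u$ by at most $2D$ edges, so $\|g\|_1\le2D\|B_ug\|_1$. Thus we have test systems with $L=2D$.

Let $A_u$, $A_0$, and $x_u^\dagger$ be given by (7). The data $y$, $\delta$, $s$ do not depend on $u$, and
$$(A_u-A_0)h=\tfrac1{2L}\langle h,Je_u\rangle\,\tilde e_u,\qquad\tilde e_u=(e_u,0,0).$$
For these data the method may use at most $N=2^{O(k)}$ evaluations. For large $k$, the constant in this exponent can be taken independent of $c$.

Run the method on $A_0$, stopping it if it requests more than $N$ evaluations. Let $P$ and $Q$ be the orthogonal projections onto the spans of the vectors to which it applies $A_0$ and $A_0^*$, respectively. The families $(Je_u)$ and $(\tilde e_u)$ are orthonormal, and so
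$$\sum_u\bigl(\|PJe_u\|^2+\|Q\tilde e_u\|^2\bigr)\le N .$$
Choose $c$ such that $2N2^{-D}\le\mu^2/64$ for large $k$. Then at least two leaves satisfy $\|PJe_u\|\le\mu/8$ and $\|Q\tilde e_u\|\le\mu/8$. For these leaves define
$$A_u'=A_0+(I-Q)(A_u-A_0)(I-P).$$
Then $\|A_u'-A_u\|\le\mu/4$. By (8), we have $\|A_u'\|\le1$ and $\|A_u'h\|\ge\|A_uh\|/2$. Since $\|x_u^\dagger\|\le L\tau$, also $\|A_u'x_u^\dagger-y\|\le\delta$. We thus obtain two instances with $K=22$.

On both of them the method receives the same answers as on $A_0$, and so it returns the same vector. The two solutions have distance at least $\tau$, which contradicts Lemma 4.3. □

## 5 Computational Hardness

The systems $B_u$ are easy to solve once the whole matrix is known. We now construct test systems that encode satisfiability.

**Proposition 5.1 (Encoding).** *For every integer $m\ge2$ there are a polynomial $L$ and a deterministic algorithm with the following property. Given a sufficiently large $k$ and a 3-CNF formula with $n=k^{m^2}$ variables and no repeated clauses, the algorithm computes $B$ and $f$ in time $\exp(O(n^{4/m}))$. If the formula has exactly one satisfying assignment, then there is $g^\dagger$ such that $Bg^\dagger=f$ is a test system of order $k$ with bound $L(k)$, and the assignment can be read off from $g^\dagger$.*

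The unknowns will be signed weights on partial descriptions of an assignment. Such encodings go back to [1, 10]. The gluing argument below borrows from the testing of tensor codes [3] and from the treatment of consistent lists as covering spaces (cf. [11]). The point is to obtain T3 for exponentially large supports with only a polynomial bound $L$.

Let $d=k^m$, so that $n=d^m$, and let $M=2^{3k}$. Let $q$ be the smallest power of two with $q\ge d^{c_0}$, where the integer $c_0$ will be chosen at the end, depending only on $m$. The exponents hidden in the notation $d^{O(1)}$ depend only on $m$, and *not* on $c_0$.

For a real function $\nu$ on a finite set we write $|\nu|(Z)=\sum_{x\in Z}|\nu(x)|$. For a map $\pi$ on this set, $\pi\nu$ denotes the push-forward $(\pi\nu)(z)=\sum_{\pi x=z}\nu(x)$. It increases neither $\|\nu\|_0$ nor $\|\nu\|_1$.

### Hash maps

Let $E\in\mathbb F_q[T]$ be irreducible of degree $d$. For a polynomial $u$ of degree less than $d$ and a *seed* $a\in\mathbb F_q$ define
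$$H_au=\bigl((u^{2^i}\bmod E)(a)\bigr)_{i=0}^{3k}.$$
The expansion theorem of Guruswami, Umans, and Vadhan [15, Thm. 3.3], with their parameter $h=2$, states that every set $S$ of at most $2^{3k+1}=2M$ such polynomials satisfies
$$\sum_{a\in\mathbb F_q}|H_a(S)|\ge\bigl(q-(d-1)(3k+1)\bigr)|S| . \tag{11}$$

We restrict $H_a$ to polynomials with coefficients in $\mathbb F_2$. As squaring is additive, we obtain linear maps $H_a\colon\mathbb F_2^d\to\mathbb F_2^\sigma$ with $\sigma=(3k+1)\log_2q$. This observation is due to Cheraghchi (see [9]). Since the first component of $H_au$ is $u(a)$, the values $H_au$ for $d$ different seeds determine $u$. Also, $\sigma=O(k\log k)$, so $\sigma\le d$ for large $k$.

A *hashing step* is a family of maps $\pi_a$ on a finite set $(\mathbb F_2^d)^D\times Z$, with $D\le4n$, where $\pi_a$ applies $H_a$ to each of the $D$ blocks and leaves the last component unchanged. Seeds are always uniformly distributed. Let
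$$\varepsilon_0=d(3k+1)/q,\qquad\varepsilon=4n\varepsilon_0 .$$
We take $c_0$ so large that $4m\varepsilon\le1$.

We order the support of a function $\nu$ by decreasing $|\nu|$, breaking ties lexicographically. An element of the support is *shadowed* under $\pi_a$ if an earlier element has the same image. The next lemma adapts the argument of [4].

**Lemma 5.2.** *Let $\pi_a$ be a hashing step and $\|\nu\|_0\le2M$. Then*
$$\mathbb E_a|\nu|(\{\text{shadowed elements}\})\le\varepsilon\|\nu\|_1,\qquad\mathbb E_a\|\pi_a\nu\|_1\ge(1-2\varepsilon)\|\nu\|_1 .$$

*Proof.* Say that a family of maps has loss $\eta$ if $\mathbb E_a|\pi_a(S)|\ge(1-\eta)|S|$ whenever $|S|\le2M$. In this case, the expected number of shadowed elements among the first $i$ is at most $\eta i$. Summation by parts shows that their expected total weight is at most $\eta\|\nu\|_1$.

We show by induction that a step with $D$ blocks has loss $D\varepsilon_0$. The case $D=0$ is trivial. Decompose $S=\bigcup_u\{u\}\times S_u$ according to the first block, and give $u$ the weight $|S_u|$. The parts for which $u$ is not shadowed under $H_a$ have disjoint images. If $\pi_a'$ denotes the step on the remaining components, then
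$$|S|-|\pi_a(S)|\le\sum_{u\text{ shadowed}}|S_u|+\sum_u\bigl(|S_u|-|\pi_a'(S_u)|\bigr).$$
By (11) and the first paragraph, the first sum has mean at most $\varepsilon_0|S|$. By induction, the second has mean at most $(D-1)\varepsilon_0|S|$.

This proves the first assertion. The second follows, because $\pi_a$ is injective on the unshadowed elements. □

### Gluing

Identify assignments with tensors in $\mathbb T=(\mathbb F_2^d)^{\otimes m}$ and let $\mathbb X=\mathbb T^4$. The four factors have $4m$ axes in total. A *view* $V$ assigns to each axis one of the following:

- the identity, in which case the axis is called *free*;
- a seed $a$, standing for the map $H_a$;
- one of the $d$ coordinate functionals.

At most two axes may be free. Views with zero, one, and two free axes are called *points*, *lines*, and *planes*.

Taking the tensor product of the assigned maps in each factor gives a linear map $\pi_V\colon\mathbb X\to\Sigma_V$, where $\Sigma_V$ is the product of the four target spaces. We write $V\to V'$ if $V'$ arises from $V$ by assigning a seed or a coordinate functional to one free axis. Applying that map along this axis defines $\pi_{VV'}\colon\Sigma_V\to\Sigma_{V'}$, with $\pi_{V'}=\pi_{VV'}\pi_V$. In the case of a seed this is a hashing step. Maps along different axes commute.

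For a family $g=(g_V)$ of functions $g_V\colon\Sigma_V\to\mathbb R$ let
$$U=\max_V\|g_V\|_1,\qquad\Delta=\max_{V\to V'}\|\pi_{VV'}g_V-g_{V'}\|_1 .$$

**Lemma 5.3 (Gluing).** *Assume that $\|g_V\|_0\le M$ for every $V$. Then there is $\nu\colon\mathbb X\to\mathbb R$ with $\|\nu\|_0\le M$, $\|\nu\|_1\le U$, and*
$$\max_V\|g_V-\pi_V\nu\|_1\le d^{O(1)}(\Delta+\varepsilon U).$$

*Proof.* *Step 1: A random grid.* Choose independent seeds $a_{j,i}$ for $1\le j\le4m$ and $0\le i\le d$. A *cell* is a word in $\{0,\dots,d,*\}^{4m}$ with at most two stars. It defines a view, in which the stars are the free axes and the label $i$ on the axis $j$ stands for $a_{j,i}$. Join two cells $V\to V'$ if $V'$ arises by replacing a star with a label. The resulting graph $\mathcal G$ has $d^{O(1)}$ vertices.

For a cell $V$, let $g_V^\flat$ be obtained from $g_V$ by deleting all elements that are shadowed under $\pi_{VV'}$ for some edge $V\to V'$ of $\mathcal G$. At points nothing is deleted. Each of these maps $\pi_{VV'}$ is injective on the support of $g_V^\flat$.

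The seeds on the free axes of $V$ are independent of the view defined by $V$. Lemma 5.2 therefore gives $\mathbb E\|g_V-g_V^\flat\|_1\le2(d+1)\varepsilon U$. Hence
$$\Xi:=\sum_{V\to V'\text{ in }\mathcal G}\|\pi_{VV'}g_V^\flat-g_{V'}^\flat\|_1\quad\text{satisfies}\quad\mathbb E\,\Xi\le d^{O(1)}(\Delta+\varepsilon U). \tag{12}$$

Define
$$\Omega_V=\{(x,\xi)\in\Sigma_V\times\mathbb R:\ \xi\text{ lies strictly between }0\text{ and }g_V^\flat(x)\},$$
equipped with the product of counting and Lebesgue measure. For an edge $V\to V'$, call $(x,\xi)\in\Omega_V$ and $(x',\xi)\in\Omega_{V'}$ *partners* if $x'=\pi_{VV'}x$. This is a measure preserving bijection between subsets of $\Omega_V$ and $\Omega_{V'}$. The elements without a partner have total measure $\|\pi_{VV'}g_V^\flat-g_{V'}^\flat\|_1$.

Thus a given walk of length $l$ in $\mathcal G$ can be followed, by passing to partners, from all starting elements outside a set of measure $l\,\Xi$. Let $o=(0,\dots,0)$. Call an element of $\Omega_o$ *good* if every walk of length at most $8m$ starting at $o$ can be followed from it. The other elements have measure at most $d^{O(1)}\Xi$.

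*Step 2: Good elements come from $\mathbb X$.* The *canonical walk* from $o$ to a grid point $P$ treats the axes $1,\dots,4m$ in turn. On each axis it first replaces the label $0$ by a star, and then the star by the label of $P$. Fix a good element $(x,\xi)$ and let $(x_P,\xi)\in\Omega_P$ be the element reached along this walk. If the label of $P$ on some axis is $0$, the two steps on this axis cancel.

We claim that for every grid line $V$ some element of $\Sigma_V$ projects to $x_P$ for all grid points $P$ on $V$. Let $j$ be the free axis of $V$. For $i\ge j$, let $V_i$ arise from $V$ by setting the labels on all axes beyond $i$ to zero. By induction on $i$, we find $(z_i,\xi)\in\Omega_{V_i}$, reached by a walk of length $2i-1$, such that $z_i$ has the claimed property for $V_i$.

The canonical walks to the points of $V_j$ share their first $2j-1$ steps, which end in $V_j$. This defines $z_j$.

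For $i>j$, the lines $V_{i-1}$ and $V_i$ lie in a plane with free axes $j$ and $i$. Pass from $(z_{i-1},\xi)$ to its partner $(z,\xi)$ in this plane, and from there to the partner $(z_i,\xi)$ in $V_i$. Let $P$ lie on $V_i$, and let $P^-$ be the point of $V_{i-1}$ with the same label on the axis $j$. Consider the partner of $(z,\xi)$ on the line with free axis $i$ through $P^-$ and $P$. By commutativity it projects to $x_{P^-}$. As partners are unique, the canonical walk to $P$ passes through this element. Hence $x_P$ is the projection of $z$, and so also of $z_i$. This proves the claim.

Now fix one of the four factors. By the claim, the corresponding component of $x_P$ does not depend on the labels on the axes of the other factors. These components therefore form a tensor in $(\mathbb F_2^{\sigma(d+1)})^{\otimes m}$. Again by the claim, its fibres along an axis $j$ lie in the subspace
$$C_j=\{(H_{a_{j,i}}u)_{i=0}^d:u\in\mathbb F_2^d\}.$$
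Such a tensor lies in $\bigotimes_jC_j$, as one sees by extending bases of the spaces $C_j$. Consequently there is $W\in\mathbb X$ with $\pi_PW=x_P$ for all grid points $P$.

*Step 3: Definition of $\nu$.* Assume that on each axis the seeds with labels less than $d$ are distinct. This fails with probability at most $4md^2/q\le4m\varepsilon$, in which case we set $\nu=0$.

Under this assumption, $W$ is determined by the values $x_P$ at the points whose labels are all less than $d$. These values are obtained from $x$ by a rule that involves neither $\xi$ nor the seeds $a_{j,d}$: when passing from a point to a line $V$, take the first element of the support of $g_V$ with the required image.

Let $\Phi(x)$ be the element of $\mathbb X$ that this rule determines. Set $\Phi(x)=0$ if the rule fails or its values do not come from an element of $\mathbb X$. Then $\Phi\colon\Sigma_o\to\mathbb X$ does not depend on the seeds $a_{j,d}$, and $W=\Phi(x)$ whenever $(x,\xi)$ is good. Define $\nu=\Phi g_o$. Then $\|\nu\|_0\le M$ and $\|\nu\|_1\le U$.

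Let $P^+=(d,\dots,d)$. On the good elements, the canonical walk to $P^+$ is the measure preserving injection $(x,\xi)\mapsto(\pi_{P^+}\Phi(x),\xi)$. It misses only those elements of $\Omega_{P^+}$ from which the reversed walk cannot be followed or ends in an element that is not good. These have measure at most $d^{O(1)}\Xi$. Integrating $\operatorname{sgn}\xi$, we obtain
$$\|g_{P^+}-\pi_{P^+}\nu\|_1\le d^{O(1)}\Xi .$$
The seeds of $P^+$ are independent of $\nu$. By (12) we can therefore fix $\nu$ such that
$$\mathbb E_P\|g_P-\pi_P\nu\|_1\le d^{O(1)}(\Delta+\varepsilon U), \tag{13}$$
where $P$ has independent random seeds on all axes.

*Step 4: Arbitrary views.* The functions $e_V=g_V-\pi_V\nu$ satisfy $\|e_V\|_0\le2M$ and $\|\pi_{VV'}e_V-e_{V'}\|_1\le\Delta$. Let $V[j,a]$ be the view $V$ with the seed $a$ placed on the axis $j$. If $j$ is free in $V$, Lemma 5.2 gives
$$\|e_V\|_1\le2\,\mathbb E_a\|e_{V[j,a]}\|_1+2\Delta .$$
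If $P$ is a point and $j$ is any axis, we apply this to the line through $P$ with free axis $j$ and obtain
$$\|e_P\|_1\le2\,\mathbb E_a\|e_{P[j,a]}\|_1+3\Delta .$$
At most $4m+2$ applications of these estimates lead from any view to a point with independent random seeds on all axes. Thus the assertion follows from (13). □

### The linear system

*Proof of Proposition 5.1.* For $a\in\mathbb F_q^m$ let $H^a=H_{a_1}\otimes\dots\otimes H_{a_m}$. We declare certain values at two kinds of points to be *forbidden*.

- A *diagonal point* applies the same map $H^a$ to all four factors. A value is forbidden if its four components are not all equal.
- A *clause point* applies $H^a$ to the first factor and reads the three variables of a clause from the other three factors. A value is forbidden if these three bits violate the clause.

The unknowns are the numbers $g_V(x)$ with $x$ not forbidden. At forbidden values we set $g_V(x)=0$. The vector $B^0g$ consists of all entries of $\pi_{VV'}g_V-g_{V'}$, for all $V\to V'$, and of the single number $\sum_xg_{V_0}(x)$, for a fixed view $V_0$. Let $f^0$ be the unit vector belonging to this last row.

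There are at most $(q+d+1)^{4m}$ views. The entries of $B^0$ lie in $\{0,\pm1\}$, and the maximal number $L_0$ of non-zero entries in a column is polynomially bounded in $k$.

Assume that the formula has a unique satisfying assignment, and let $W^\dagger\in\mathbb X$ consist of four copies of it. The indicator functions of the values $\pi_VW^\dagger$ form a solution of $B^0g=f^0$. Its $\ell^1$ norm is the number of views. The points that consist of coordinate functionals display the assignment.

*Stability.* Let $\|g\|_0\le M$, and choose $\nu$ by Lemma 5.3. Set
$$\eta=\max_V\|g_V-\pi_V\nu\|_1+2m\varepsilon U\le d^{O(1)}(\Delta+\varepsilon U).$$
For every function $\rho$, every map $\pi$, and every subset $Z$ of its target, we have
$$|\rho|(\pi^{-1}Z)\le|\pi\rho|(Z)+\|\rho\|_1-\|\pi\rho\|_1, \tag{14}$$
because $\pi|\rho|-|\pi\rho|$ is non-negative with sum $\|\rho\|_1-\|\pi\rho\|_1$.

For a diagonal point $P$ with random $a$, the map $\pi_P$ is a composition of $m$ hashing steps with independent seeds. Lemma 5.2 gives
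$$\mathbb E\bigl(\|\nu\|_1-\|\pi_P\nu\|_1\bigr)\le2m\varepsilon U.$$
Applied to a difference of two point masses, the same lemma shows that two different tensors have the same image under $H^a$ with probability at most $2m\varepsilon\le1/2$.

Let $\nu'$ be the restriction of $\nu$ to the diagonal of $\mathbb T^4$. Apply (14) to $\nu$ and the forbidden values at $P$, on which $g_P$ vanishes. Averaging over $a$ yields
$$\|\nu-\nu'\|_1\le2\eta .$$

Next fix a clause, and let $P$ be its clause point with random $a$. An element of the diagonal is determined by its first factor, to which $P$ applies $H^a$. Hence $\mathbb E(\|\nu'\|_1-\|\pi_P\nu'\|_1)\le2m\varepsilon U$. Applying (14) to $\nu'$ shows that the assignments violating this clause have $|\nu'|$-weight at most $3\eta$.

There are at most $8n^3$ clauses, and therefore
$$|\nu|(\mathbb X\setminus\{W^\dagger\})\le(24n^3+2)\eta .$$
The last row of $B^0$ gives $|\sum_W\nu(W)|\le\|B^0g\|_1+\eta$. Since $\Delta\le\|B^0g\|_1$, we conclude that
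$$U\le\|\nu\|_1+\eta\le\|B^0g\|_1+(48n^3+6)\eta\le d^{c_1}\bigl(\|B^0g\|_1+\varepsilon U\bigr),$$
where $c_1$ depends only on $m$.

Now fix $c_0$ so large that also $d^{c_1}\varepsilon\le1/2$. Then
$$\|g\|_1\le2d^{c_1}(q+d+1)^{4m}\|B^0g\|_1\qquad\text{whenever }\|g\|_0\le M. \tag{15}$$
The factor in (15) is polynomially bounded in $k$.

*Size.* Since $\sigma^m=O(d\log^mk)$, each $\Sigma_V$ has dimension at most $4d^2\sigma^m\le d^4$ for large $k$. The polynomial $E$ can be found by exhaustive search in time $q^{O(d)}$. Thus $B^0$ can be computed in time $\exp(O(d^4))=\exp(O(n^{4/m}))$.

*Short rows.* The rows of $B^0$ are still too long for T1. Arrange the signed terms of each non-zero row as the leaves of a binary tree of depth at most $d^4+1$. For every inner vertex $v$, introduce an unknown $z_v$ and an equation stating that $z_v$ is the sum of the values at its children. Replace the original row by the value at the root, keeping its right hand side.

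This defines $B$ and $f$. Every row has at most three non-zero entries, and every column has at most $\max\{L_0,2\}$.

Each $z_v$ is the sum of the leaves below $v$ and of the residuals of the new equations in its subtree. Consequently,
$$\|B^0g\|_1\le\|B(g,z)\|_1,\qquad\|z\|_1\le(d^4+1)\bigl(L_0\|g\|_1+\|B(g,z)\|_1\bigr).$$
Together with (15), this proves T3 with a polynomial bound. Extending the solution of $B^0g=f^0$ by its exact partial sums gives an integer vector $g^\dagger$ that satisfies T2 with a polynomial bound. □

*Proof of Theorem 2.3.* Assume that such an algorithm exists. Choose $\zeta$, $\zeta'$ by Lemma 4.3, and fix $m\ge2$.

By the theorem of Valiant and Vazirani [23], a formula of length $N$ can be transformed in randomised polynomial time into a 3-CNF formula with the following properties. If the original formula is unsatisfiable, so is the new one. Otherwise, the new formula has exactly one satisfying assignment with probability at least $N^{-O(1)}$.

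We add variables that are forced to be zero, until their number has the form $n=k^{m^2}$ with $k$ sufficiently large. Then $n\le C_mN^{c_2}$, where $c_2$ does not depend on $m$.

Compute $B$ and $f$ by Proposition 5.1, and then $A$, $y$, $\delta$, $s$ by (7). The length of these data, as well as $1/\delta$ and $s$, is at most $\exp(O(n^{4/m}))$. Run the algorithm up to its time bound, round $\tau^{-1}J^*x$, and read off an assignment. Accept if this assignment satisfies the formula.

An unsatisfiable formula is never accepted. By Proposition 4.2 and Lemma 4.3, a uniquely satisfiable one is accepted with probability at least $2/3$. Polynomially many repetitions therefore decide satisfiability with bounded error in time $\exp(O(N^{4c_2/m}))$. As $m$ is arbitrary, this contradicts H. □

## 6 Summary

Under the stability estimate (1), global minimisers of the $\ell^p$ Tikhonov functional converge with rate $\delta^{\kappa/(1+\kappa)}$ on the $\ell^p$ ball and with rate $s^{\gamma/\kappa}\delta$ on $s$-sparse vectors. We have shown that, in the worst case over the operators satisfying S($K$) with $K\ge22$, the restriction to polynomial cost replaces $\kappa$ by $\kappa-2(1-p)/p$ in both rates. If this number is positive, $\ell^1$ regularisation attains the resulting rates. Otherwise no uniform Hölder rate remains, and no linear rate with a constant polynomial in $s$.

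The lower bounds hold unconditionally for deterministic methods based on operator evaluations, and under hypothesis H for all randomised polynomial time algorithms. In both settings, a better exponent for an efficient non-convex method requires information about the problem beyond the stability that governs the rate of the global minimisers.
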